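# A Lifting with Jacobian Determinant One for the Generalized Nonlinear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

Newton-type methods for the generalized nonlinear complementarity problem are usually analyzed under a positive definiteness condition, which excludes singular Newton matrices and stationary points that are not solutions. We show that, for nondegenerate solutions, this condition can always be arranged. To every $C^2$ system of $n$ equations in $n$ unknowns we attach an explicit system in $3n$ unknowns whose Jacobian determinant is identically one. After a generic linear recombination of the given equations, its zeros correspond bijectively to their regular zeros. Hence every problem with $C^2$ data over a polyhedral cone has a reformulation that satisfies the condition uniformly on the whole space and retains exactly its nondegenerate solutions. The reformulation need not have bounded level sets. We deduce that, under the uniform condition, solvability is complete for the existential theory of the reals when the data are cubic, whereas quadratic data always give exactly one solution. The construction builds on the recent counterexample to the Jacobian conjecture.

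## 1. Introduction

Let $F,G:R^n\to R^n$ be continuously differentiable, and let $\mathcal K\subset R^n$ be a closed convex cone with dual cone $\mathcal K^*$. The generalized nonlinear complementarity problem GNCP$(F,G,\mathcal K)$ asks for a point $x$ with

$$F(x)\in\mathcal K,\qquad G(x)\in\mathcal K^*,\qquad F(x)^\top G(x)=0. \tag{1.1}$$

The standard approach rewrites (1.1) as a system of equations, often with additional unknowns, and applies Newton's method with a line search on a merit function [1]. Two things can go wrong: the Newton matrix may be singular, and the merit function may have stationary points that are not solutions. Much of the theory consists of conditions on $F$ and $G$ that exclude these events.

For the nonnegative orthant, such conditions were given by Kanzow and Fukushima [2] and by Jiang et al. [3]. In [4], Andreani et al. treated polyhedral cones through a box-constrained reformulation. Wang et al. [5] and Zhang et al. [6] analyzed nonsmooth and smoothing methods for the same cones. Li and Che [7] combined a smoothed penalized Fischer-Burmeister function with a nonmonotone line search. Their nonsingularity theorem assumes, at the point in question, that

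$$\nabla F(x)\nabla G(x)^\top\ \text{is positive definite}, \tag{1.2}$$

and their stationarity theorem assumes a consequence of (1.2). We shall also use a stronger, uniform condition: for some $\kappa>0$,

$$(F'(x)\zeta)^\top(G'(x)\zeta)\ \ge\ \kappa\left(\|F'(x)\zeta\|^2+\|G'(x)\zeta\|^2\right)>0\qquad\text{for all }x\text{ and all }\zeta\ne0. \tag{1.3}$$

If $F$ is the identity, (1.3) says that $G$ is strongly monotone and Lipschitz continuous, so it looks very restrictive.

In this paper we ask which problems admit a reformulation free of both defects, and what (1.3) implies when both mappings are nonlinear. Our answers are as follows.

(i) Every $C^2$ mapping $f:R^n\to R^n$ has an explicit lifting $\Phi_f:R^{3n}\to R^{3n}$ with $\det\Phi_f'\equiv1$. Its zeros correspond bijectively to the zeros of $f$ at which all leading principal minors of $f'$ are nonzero (Theorem 3.1). Evaluating $\Phi_f$ takes one evaluation of $f$ and $f'$ and $O(n^3)$ additions and multiplications.

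(ii) Every GNCP with $C^2$ data over a polyhedral cone can be rewritten as a GNCP in $3n$ unknowns that satisfies (1.3). The new solutions correspond bijectively to the nondegenerate solutions of the given problem (Theorem 3.2). No monotonicity or $P_0$ property is assumed. The iterates of an inexact Newton method for the lifted system either tend to infinity or yield such a solution at a superlinear rate (Theorem 4.2).

(iii) Under (1.3), a problem with polynomial data of degree at most two has exactly one solution (Theorem 5.1). In degree three, solvability is complete for the existential theory of the reals, and it is NP-hard even to distinguish solvable instances from those whose residual has norm at least one everywhere (Theorem 5.3). Moreover, the set of solvable right-hand sides can have any open semialgebraic set as a slice (Theorem 5.4).

Thus deciding solvability is as hard under (1.3) as it is for arbitrary polynomial data.

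The closest result we know in complementarity theory is that of Kojima et al. [8], who proved that the linear complementarity problem with a $P_0$-matrix is NP-complete. It already shows that the absence of spurious stationary points does not imply tractability. However, a $P_0$ problem with an isolated solution has no other solution [1], so that class cannot reproduce the nondegenerate solutions of a general problem. For smooth equations, the global Newton method of Smale [9] passes through singular points but does not remove them.

Our construction uses a tool from algebraic geometry. Pinchuk [10] found a noninjective real polynomial mapping with positive Jacobian determinant. In 2026, Alpöge [11] announced one in three variables with constant determinant, disproving the Jacobian conjecture. Lemma 2.5 below is that example, up to normalization, and we verify everything that we use about it. As we recall, its description through a polynomial in one variable, and its extension to other such polynomials, appeared soon afterwards in online notes of Gallagher and Speyer. We therefore claim no novelty for the case $n=1$ of (i).

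The new step is to couple $n$ copies of the example through the pivots of Gaussian elimination, which makes it applicable to any smooth system. Choosing a diagonal shift during elimination is reminiscent of the modified factorization of Gill and Murray [12]. The reduction of degrees in Section 5 is due to Bass et al. [13].

Section 2 collects definitions and auxiliary facts. The lifting is constructed in Section 3, and the algorithm is analyzed in Section 4. Section 5 treats solvability and complexity. An example and concluding remarks follow in Sections 6 and 7.

Throughout, $F'$ is the Jacobian of $F$ and $\nabla F$ is its transpose. The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the vector of ones, and $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. Positive definite matrices need not be symmetric.

## 2. Preliminaries

We begin with some terminology for square systems.

*Definition 2.1.* A $C^1$ mapping $\Phi:R^N\to R^N$ is *unimodular* if $\det\Phi'(z)=1$ for all $z$. A zero $x$ of a $C^1$ mapping $f:R^n\to R^n$ is *regular* if $f'(x)$ is nonsingular. We write $\Omega_f$ for the set of points at which all $n$ leading principal minors of $f'$ are nonzero.

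**Lemma 2.2.** *Let $f:R^n\to R^n$ be $C^1$. For almost every $T\in R^{n\times n}$, the zeros of $Tf$ in $\Omega_{Tf}$ are exactly the regular zeros of $f$.*

*Proof.* If $T$ is nonsingular, every zero of $Tf$ in $\Omega_{Tf}$ is a regular zero of $f$. Conversely, at a regular zero $x$, each leading principal minor of $Tf'(x)$ is a polynomial in $T$ that equals one at $T=f'(x)^{-1}$. It therefore vanishes only on a null set. Regular zeros are isolated, so there are at most countably many of them. □

The solutions of (1.1) are the zeros of the natural residual

$$\mathcal R(x)=F(x)-\Pi_{\mathcal K}(F(x)-G(x)). \tag{2.1}$$

Suppose that $\mathcal K$ is polyhedral. Each face $\mathcal F$ of $\mathcal K$ defines a *cell* $C=\mathcal F-(\mathcal K^*\cap\mathcal F^\perp)$. The cells are $n$-dimensional polyhedral cones that cover $R^n$ and have disjoint interiors. On $C$, the mapping $\Pi_{\mathcal K}$ equals the orthogonal projector $Q_C$ onto the span of $\mathcal F$; see [1, Chapter 4].

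*Definition 2.3.* A solution $x$ of (1.1) is *nondegenerate* if $F(x)-G(x)$ lies in the interior of a cell $C$ and the matrix $\mathcal R'(x)=(I-Q_C)F'(x)+Q_CG'(x)$ is nonsingular.

The first requirement is strict complementarity. No linear independence of the inequalities describing $\mathcal K$ is required.

**Lemma 2.4.** *Let $F,G$ be $C^2$ and let $\mathcal K$ be polyhedral. Write each cell as $C=\{v: c_{C,l}^\top v\ge0\text{ for all }l\}$ with finitely many nonzero vectors $c_{C,l}$, and put $\theta_C(v)=\prod_l\max\{0,c_{C,l}^\top v\}^3$. Then*

$$f(x)=\sum_C\theta_C(v)\,\bigl(F(x)-Q_Cv\bigr),\qquad v=F(x)-G(x), \tag{2.2}$$

*is $C^2$, and its regular zeros are exactly the nondegenerate solutions of (1.1).*

*Proof.* The function $\theta_C$ is $C^2$ and is positive in the interior of $C$. Elsewhere it vanishes together with its gradient. So if $v$ lies in the interior of no cell, then $f'(x)=0$. If $v$ lies in the interior of $C$, then $f=\theta_C(F-G)\mathcal R$ near $x$, with a positive scalar factor. In that case $f(x)=0$ if and only if $\mathcal R(x)=0$, and then $f'(x)=\theta_C(v)\mathcal R'(x)$. □

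For $\mathcal K=R^n_+$, formula (2.2) reads $f=\bigl(\prod_i|F_i-G_i|^3\bigr)\min\{F,G\}$.

Next we introduce the building block of the lifting. Define polynomials in three variables $(p,q,r)$ by

$$\begin{gathered}
u=1+pq,\qquad \gamma=2-3pq-p^2r,\qquad h=u^2r+q^2(1+3u),\\
t=p\gamma,\qquad w=u\gamma,\qquad a=\tfrac12(q+3ph),\qquad b=uh,
\end{gathered} \tag{2.3}$$

and let $P(w)=\frac12w^3-w^2$. Up to the order and scaling of its components, $(t,a,b)$ is the mapping of [11].

**Lemma 2.5.** *(1) The following polynomial identities hold:*

$$ta=\gamma-P'(w),\qquad t^2b=P(w)+w\,ta. \tag{2.4}$$

*(2) The mapping $(p,q,r)\mapsto(t,w,\gamma)$ is a diffeomorphism from $\{t\ne0\}$ onto $\{(t,w,\gamma):t\gamma\ne0\}$. Its Jacobian determinant is $-t^3/\gamma$.*

*Proof.* Since $pq=u-1$ and $p^2r=5-3u-\gamma$, we have

$$p^2h=u^2(5-3u-\gamma)+(u-1)^2(1+3u)=1+u-\gamma u^2 .$$

Consequently,

$$ta=\tfrac12\gamma\,(u-1+3p^2h)=\gamma+2w-\tfrac32w^2,\qquad t^2b=\gamma^2u\,p^2h=\gamma w+w^2-w^3,$$

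which gives (2.4). The inverse of the mapping in (2) is

$$p=\frac t\gamma,\qquad q=\frac{w/\gamma-1}{p},\qquad r=\frac{2-3pq-\gamma}{p^2}. \tag{2.5}$$

Finally, the mappings $(p,q,r)\mapsto(p,u,\gamma)$ and $(p,u,\gamma)\mapsto(t,w,\gamma)$ have triangular Jacobians with determinants $-p^3$ and $\gamma^2$. □

The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities with integer coefficients. It contains NP; see [14]. Section 5 uses the following known results.

**Lemma 2.6.**

(a) (See [15, 16].) *Deciding whether finitely many strict quadratic inequalities with integer coefficients have a common real solution is $\exists\mathbb R$-complete. This holds already for the inequalities that prescribe the orientations of all triples of points in the plane.*

(b) (See [17].) *Define the degree of a complex algebraic set as the sum of the degrees of its irreducible components. A set defined by equations of degrees at most $D_1,\dots,D_k$, where all $D_j\ge1$, has degree at most $D_1\cdots D_k$. Passing to the Zariski closure of a linear projection does not increase the degree. A proper algebraic subset of degree at most $D$ lies in the zero set of a nonzero polynomial of degree at most $D$.*

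(c) (See [18, Theorem 2.7.2].) *Every open semialgebraic set is a finite union of sets, each defined by finitely many strict polynomial inequalities.*

(d) (See [19].) *An injective polynomial mapping $R^n\to R^n$ is surjective.*

(e) (See [20].) *A local diffeomorphism $R^n\to R^n$ is bijective if every line segment can be lifted from every preimage of its initial point.*

## 3. Stationary Points and Nonsingularity of the Lifted System

Let $f:R^n\to R^n$ be $C^2$, and put

$$E_i(x)=f_i(x)-P(x_i),\qquad E_{ij}=\frac{\partial E_i}{\partial x_j}. \tag{3.1}$$

The new unknown $z\in R^{3n}$ consists of $n$ triples $(p_i,q_i,r_i)$. Let $\gamma_i,t_i,w_i,a_i,b_i$ be the polynomials (2.3) evaluated at the $i$th triple. The original unknown is recovered as

$$x=x(z)=(t_1w_1,\dots,t_nw_n)^\top. \tag{3.2}$$

Define $S_{ij}$ for $1\le i,j\le n$, by recursion on $\min\{i,j\}$, through

$$S_{ij}=E_{ij}(x)-\sum_{k<\min\{i,j\}}p_kt_k^2\,S_{ik}S_{kj}. \tag{3.3}$$

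The *lifting* $\Phi_f:R^{3n}\to R^{3n}$ is the mapping whose $i$th triple of components is

$$[\Phi_f(z)]_i=\Bigl(t_i-1,\quad a_i-t_i^2S_{ii},\quad b_i+E_i(x)-x_iS_{ii}\Bigr). \tag{3.4}$$

The idea is to add to the system a diagonal linear term, chosen so that the pivots of its Jacobian are $\gamma_1,\dots,\gamma_n$. The change of variables in Lemma 2.5 then cancels these pivots from the determinant.

**Theorem 3.1.** *For every $C^2$ mapping $f:R^n\to R^n$, the lifting $\Phi_f$ is unimodular. For every $y\in R^n$, the mapping $z\mapsto x(z)$ is a bijection*

$$\{z:[\Phi_f(z)]_i=(0,0,y_i)\text{ for all }i\}\ \longrightarrow\ \{x\in\Omega_f:f(x)=y\}. \tag{3.5}$$

*Proof.* The components of $\Phi_f$ are polynomials in $z$, $f(x(z))$ and $f'(x(z))$, so $\Phi_f$ is $C^1$. Let $Z$ be the dense open set on which all $t_i$ are nonzero. On $Z$ all $\gamma_i$ are nonzero as well, and $p_i=t_i/\gamma_i$. Put

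$$d_i=\gamma_i-P'(w_i)-t_i^3S_{ii},\qquad e_i=P(w_i)+t_i^2E_i(t_1w_1,\dots,t_nw_n)+d_iw_i. \tag{3.6}$$

By (2.4), we have $d_i=t_i(a_i-t_i^2S_{ii})$ and $e_i=t_i^2(b_i+E_i(x)-x_iS_{ii})$. Hence, on $Z$,

$$[\Phi_f(z)]_i=\left(t_i-1,\ \frac{d_i}{t_i},\ \frac{e_i}{t_i^2}\right). \tag{3.7}$$

Regard $e$ as a function of independent variables $(t,w,d)$ through the second formula in (3.6), and let $H=\partial e/\partial w$. Then

$$H=\operatorname{diag}\bigl(P'(w_i)+d_i\bigr)+\bigl(t_i^2t_jE_{ij}(x)\bigr)_{i,j}. \tag{3.8}$$

We factor $H$ at the point determined by $z\in Z$. Let $\Gamma=\operatorname{diag}(\gamma_i)$. Let $L$ and $U$ be the unit lower and unit upper triangular matrices with

$$L_{ik}=\frac{t_i^2t_kS_{ik}}{\gamma_k}\quad(i>k),\qquad U_{kj}=\frac{t_k^2t_jS_{kj}}{\gamma_k}\quad(j>k).$$

For $k<\min\{i,j\}$ we have $L_{ik}\gamma_kU_{kj}=t_i^2t_j\,p_kt_k^2S_{ik}S_{kj}$. By (3.3), the sum of these terms is $t_i^2t_j(E_{ij}-S_{ij})$. The term with $k=\min\{i,j\}$ equals $t_i^2t_jS_{ij}$ if $i\ne j$, and $\gamma_i$ if $i=j$. Comparing with (3.8) and the definition of $d_i$, we obtain

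$$H=L\Gamma U. \tag{3.9}$$

In particular, the $i$th leading principal minor of $H$ is $\gamma_1\cdots\gamma_i$.

On $Z$, the mapping $\Phi_f$ is the composition

$$z\ \longmapsto\ (t_i,w_i,\gamma_i)_i\ \longmapsto\ (t_i,w_i,d_i)_i\ \longmapsto\ (t_i,e_i,d_i)_i\ \longmapsto\ \left(t_i-1,\frac{d_i}{t_i},\frac{e_i}{t_i^2}\right)_i .$$

By Lemma 2.5, the first mapping has Jacobian determinant $\prod_i(-t_i^3/\gamma_i)$. By (3.3), $S_{ii}$ depends only on $t$, $w$ and $\gamma_1,\dots,\gamma_{i-1}$. Thus $\partial d/\partial\gamma$ is unit lower triangular, and the second determinant is one. The third is $\det H=\prod_i\gamma_i$, and the fourth is $\prod_i(-t_i^{-3})$. The product of the four is one. By continuity, $\det\Phi_f'=1$ on all of $R^{3n}$.

It remains to prove (3.5). By (3.7), the set on the left is given by $t=\mathbf 1$, $d=0$, $e=y$. By Lemma 2.5, the points $z$ with $t=\mathbf 1$ correspond bijectively to the pairs $(w,\gamma)$ with all $\gamma_i\ne0$. At these points,

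$$x=w,\qquad e=f(x)+\operatorname{diag}(d)\,x,\qquad H=f'(x)+\operatorname{diag}(d).$$

Let $\Delta_i$ be the $i$th leading principal minor of $f'(x)$, and put $\Delta_0=1$.

If $d=0$ and $e=y$, then $f(x)=y$, and (3.9) gives $\Delta_i=\gamma_1\cdots\gamma_i\ne0$. So $x\in\Omega_f$. Moreover, $x$ determines $\gamma_i=\Delta_i/\Delta_{i-1}$ and hence $z$.

Conversely, let $x\in\Omega_f$ satisfy $f(x)=y$. Take the point $z$ with $t=\mathbf 1$, $w=x$ and $\gamma_i=\Delta_i/\Delta_{i-1}$. If $d_1=\dots=d_{i-1}=0$, the $i$th leading principal minor of $H$ equals $\Delta_i+d_i\Delta_{i-1}$. By (3.9) it also equals $\Delta_i$, so $d_i=0$. Induction gives $d=0$, and then $e=y$. □

**Theorem 3.2.** *Let $F,G$ be $C^2$, let $\mathcal K$ be polyhedral, and let $f$ be given by (2.2). For almost every $T\in R^{n\times n}$, the mapping $\Phi=\Phi_{Tf}$ has the following properties.*

(1) *The mapping $z\mapsto x(z)$ is a bijection from the zeros of $\Phi$ onto the nondegenerate solutions of* GNCP$(F,G,\mathcal K)$.

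(2) *The matrix $\Phi'(z)$ has determinant one for every $z\in R^{3n}$, and every stationary point of $\frac12\|\Phi\|^2$ is a zero of $\Phi$.*

(3) *Let $\widetilde{\mathcal K}\subset R^{3n}$ be any closed convex cone, and let $v\in\widetilde{\mathcal K}$ and $v^*\in\widetilde{\mathcal K}^*$ satisfy $v^\top v^*=0$. Then* GNCP$(\Phi+v,\Phi+v^*,\widetilde{\mathcal K})$ *satisfies (1.3) with $\kappa=1/2$, and its solutions are exactly the zeros of $\Phi$.*

*Proof.* Part (1) follows from Lemmas 2.2 and 2.4 and Theorem 3.1. Part (2) follows from unimodularity, since the gradient of $\frac12\|\Phi\|^2$ is $\Phi'^\top\Phi$.

In (3), both mappings have the same nonsingular Jacobian, which gives (1.3). Every zero of $\Phi$ is a solution. Conversely, at a solution,

$$\|\Phi\|^2=\bigl((\Phi+v)-v\bigr)^\top\bigl((\Phi+v^*)-v^*\bigr)=-(\Phi+v)^\top v^*-v^\top(\Phi+v^*)\le0 .$$

Hence $\Phi=0$ there. □

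*Remark 3.3.* Degenerate solutions are lost in the lifting. Some loss is necessary, because a system with an everywhere nonsingular Jacobian has only isolated zeros.

*Remark 3.4.* Formula (2.2) may involve many cells. If $F$ and $G$ are $C^2$, one can instead apply Lemma 2.2 and Theorem 3.1 to the smoothed system $\psi_\alpha(\epsilon,\cdot)=0$ of [7], for any fixed $\epsilon>0$. This uses only the linear constraints defining $\mathcal K$. It gives a unimodular system that retains exactly the regular zeros of the smoothed one.

## 4. Algorithm and Convergence

Let $\Phi$ be as in Theorem 3.2. We combine inexact Newton steps [21] with a nonmonotone line search of the averaging type introduced in [22] and used in [7]. The analysis is standard. Its point is that no definiteness assumption on $F$ and $G$ remains.

*Algorithm 4.1.*

*Step 1.* Choose $\delta\in(0,1)$, $\sigma\in(0,1/2)$, $\omega\in(0,1]$ and $z^0\in R^{3n}$. Put $C_0=\|\Phi(z^0)\|$ and $k=0$.

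*Step 2.* Stop if $\Phi(z^k)=0$. Otherwise put $\eta_k=\min\{1/2,\|\Phi(z^k)\|\}$ and find $\Delta z^k$ with

$$\|\Phi(z^k)+\Phi'(z^k)\Delta z^k\|\le\eta_k\|\Phi(z^k)\|. \tag{4.1}$$

*Step 3.* Let $\xi_k$ be the largest $\xi\in\{1,\delta,\delta^2,\dots\}$ for which

$$\|\Phi(z^k+\xi\Delta z^k)\|\le C_k-\sigma\xi\|\Phi(z^k)\|. \tag{4.2}$$

*Step 4.* Put $z^{k+1}=z^k+\xi_k\Delta z^k$. Choose $\omega_k\in[\omega,1]$ and put $C_{k+1}=(1-\omega_k)C_k+\omega_k\|\Phi(z^{k+1})\|$. Increase $k$ by one and return to Step 2.

**Theorem 4.2.** *In the setting of Theorem 3.2, Algorithm 4.1 is well defined for every $z^0$. Either $\|z^k\|\to\infty$, or the iterates reach, or converge superlinearly to, a point $z^*$ such that $x(z^*)$ is a nondegenerate solution of (1.1). The rate is quadratic if the second derivatives of $F$ and $G$ are locally Lipschitz continuous. Every nondegenerate solution is obtained from a nonempty open set of starting points.*

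*Proof.* Step 2 can be carried out because $\Phi'$ is nonsingular. For $z^k$ in a fixed bounded set we have $\|\Delta z^k\|=O(\|\Phi(z^k)\|)$. Hence, uniformly on that set,

$$\|\Phi(z^k+\xi\Delta z^k)\|\le(1-\xi+\xi\eta_k)\|\Phi(z^k)\|+o\bigl(\xi\|\Phi(z^k)\|\bigr). \tag{4.3}$$

Suppose that $\|\Phi(z^k)\|\le C_k$, as is true for $k=0$. Since $\sigma<1/2\le1-\eta_k$, (4.3) shows that Step 3 terminates, with $\xi_k$ bounded away from zero on bounded sets. By (4.2),

$$\|\Phi(z^{k+1})\|\le C_{k+1}\le C_k-\omega\sigma\xi_k\|\Phi(z^k)\| .$$

By induction, the algorithm is well defined and $\sum_k\xi_k\|\Phi(z^k)\|<\infty$.

If the sequence is infinite and does not tend to infinity, it has an accumulation point $z^*$, and the last estimate gives $\Phi(z^*)=0$. Near any zero $z^*$, the quantities $\|\Phi(z)\|$ and $\|z-z^*\|$ are comparable. So once $z^k$ is close enough to $z^*$, (4.3) shows that $\xi_k=1$ and $\|z^{k+1}-z^*\|=o(\|z^k-z^*\|)$. This proves superlinear convergence of the whole sequence, as well as the last assertion.

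Under the Lipschitz assumption, $\Phi'$ is locally Lipschitz continuous. The right side of (4.3) with $\xi=1$ is then $O(\|\Phi(z^k)\|^2)$, which gives the quadratic rate. □

## 5. Solvability and Complexity

We first record two situations in which positive definiteness has its expected force. The proof combines classical arguments, namely Minty's change of variables [23] and the midpoint identity for quadratic mappings (see [13]).

**Theorem 5.1.** *Let (1.2) hold for all $x$, and let $\mathcal K$ be a closed convex cone. Suppose that either $\|F(x)\|+\|G(x)\|\to\infty$ as $\|x\|\to\infty$, or $F$ and $G$ are polynomial of degree at most two. Then (1.1) has at most one solution. If (1.3) also holds, there is exactly one solution, and $\|\mathcal R\|$ has bounded level sets.*

*Proof.* Put $W=F+G$ and $V=F-G$. For $\zeta\neq0$,

$$\|W'\zeta\|^2-\|V'\zeta\|^2=4(F'\zeta)^\top(G'\zeta)>0, \tag{5.1}$$

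so $W$ is a local diffeomorphism. We show that it is bijective.

In the first case, consider a lift of a line segment under $W$, defined on a half-open interval. By (5.1), both $W$ and $V$ are bounded along the lift. It therefore stays in a compact set, on which $(W')^{-1}$ is bounded. So the lift has a limit and can be continued, and Lemma 2.6(e) applies. In the second case, $W(x)-W(\bar x)=W'((x+\bar x)/2)(x-\bar x)$. Thus $W$ is injective, and Lemma 2.6(d) applies.

Let $M=V\circ W^{-1}$ and $J=2\Pi_{\mathcal K}-I$. By (5.1), $\|M'\|<1$ everywhere, so $M$ strictly decreases distances. The mapping $J$ is nonexpansive, and

$$2\mathcal R(x)=y-J(M(y)),\qquad y=W(x).$$

Hence there is at most one solution. Under (1.3) we have $\|M'\|^2\le(1-2\kappa)/(1+2\kappa)$, so $J\circ M$ is a contraction. It has a fixed point, and $\|y-J(M(y))\|\to\infty$ as $\|y\|\to\infty$. □

Now we turn to degree three.

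**Lemma 5.2.** *For every polynomial mapping $f:R^n\to R^n$ there is a unimodular polynomial mapping $\Psi:R^N\to R^N$ of degree at most three with the following property. For each $y\in R^n$, the solutions of $\Psi=(y,0)$ are in bijection with $\{x\in\Omega_f:f(x)=y\}$. For rational $f$ of degree bounded by a constant, $\Psi$ can be computed in polynomial time.*

*Proof.* The recursion (3.3) can produce high degrees, so we first introduce unknowns $Y_{ij}$, $i\ne j$, for its off-diagonal entries. Let $X=X(z,Y)$ be the matrix with zero diagonal and

$$X_{ij}=Y_{ij}-E_{ij}(x)+\sum_{k<\min\{i,j\}}p_kt_k^2Y_{ik}Y_{kj}\qquad(i\ne j).$$

Ordering the entries by $\min\{i,j\}$ shows that $(z,Y)\mapsto(z,X)$ is a unimodular bijection. Put $f_X(x)=f(x)+Xx$. By Theorem 3.1, the mapping $(z,X)\mapsto(\Phi_{f_X}(z),X)$ is unimodular. Let $\Psi_0$ be the composition of these two mappings. Setting $X=0$ and using (3.5), we see that $\Psi_0$ has the required fibers, after its components and unknowns are reordered by the same permutation.

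By induction, the recursion (3.3) for $f_X$ gives $S_{ij}=Y_{ij}$ for $i\neq j$. Therefore

$$S_{ii}=E_{ii}(x)-\sum_{k<i}p_kt_k^2Y_{ik}Y_{ki},$$

and the degree of $\Psi_0$ is bounded in terms of the degree of $f$ alone.

Next we lower the degree as in [13]. Suppose that a component $g$ contains a term $c\,m_1m_2$ of degree at least four, where $m_1,m_2$ are monomials and $\deg m_1=2$. Add two unknowns $\tau_1,\tau_2$ and two components $\tau_1+m_1$ and $\tau_2+m_2$, and replace $g$ by

$$g-c\,(\tau_1+m_1)(\tau_2+m_2). \tag{5.2}$$

This preserves unimodularity. It also preserves the fibers over points whose two new coordinates are zero. The chosen term disappears, and the boundedly many new terms have smaller degree. So the process ends with a mapping of degree at most three. If the initial degree is bounded, the number of steps is at most a constant times the initial number of terms. □

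For a unimodular polynomial mapping $\Psi:R^N\to R^N$ of degree at most three, consider the problem

$$\text{GNCP}(\Psi+\mathbf 1,\ \Psi,\ R^N_+). \tag{5.3}$$

It satisfies (1.3), and $\nabla F^{-1}\nabla G$ is the identity matrix. Thus the definiteness hypotheses of [7, Theorems 3.1 and 3.2] hold at every point. Its natural residual is $\Psi$, and all its solutions are nondegenerate. In the next theorem, unimodularity is a promise on the input, which our reductions always fulfill.

**Theorem 5.3.** *For problems of the form (5.3) with rational coefficients, the following hold.*

(1) *Deciding solvability is $\exists\mathbb R$-complete.*

(2) *It is NP-hard to distinguish solvable problems from problems whose natural residual has norm at least one at every point.*

*Proof.* (1) Membership in $\exists\mathbb R$ is clear. For hardness, let $g_1,\dots,g_k$ be integer polynomials of degree at most two in $y\in R^\nu$, and put $O=\{y:g_j(y)>0\text{ for all }j\}$. By Lemmas 2.6(a) and 5.2, it suffices to construct in polynomial time a square system $f$ of degree at most four that has a zero in $\Omega_f$ if and only if $O\ne\emptyset$.

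Let $D=4\nu\,2^\nu3^k$, and let $m$ be the least integer with $2^m>D$. The unknowns are, in this order, $\beta_{il}$ for $1\le i\le\nu$ and $0\le l<m$, then $s\in R^k$, and then $y\in R^\nu$. Put $c_i(\beta)=\sum_l2^l\beta_{il}$. The components of $f$ are, in the corresponding order,

$$\beta_{il}^2-\beta_{il},\qquad s_j^2g_j(y)-1,\qquad y-c(\beta)-\sum_js_j^2\nabla g_j(y). \tag{5.4}$$

At any real zero of $f$ we have $y\in O$.

Conversely, suppose that $O\neq\emptyset$. Consider the mapping

$$\chi(y)=y-\sum_j\frac{\nabla g_j(y)}{g_j(y)}$$

on the set of complex $y$ at which no $g_j$ vanishes. Its critical values form the projection onto the coordinates $c$ of the complex algebraic set

$$\tau_jg_j(y)=1\ \ (1\le j\le k),\qquad c=y-\sum_j\tau_j\nabla g_j(y),$$

$$\det\Bigl(I-\sum_j\tau_j\nabla^2g_j+\sum_j\tau_j^2\nabla g_j(y)\nabla g_j(y)^\top\Bigr)=0 .$$

These equations have degrees at most $3$, $2$ and $4\nu$, respectively. The projection is constructible and, by Sard's theorem, has measure zero. Hence it is not Zariski dense. By Lemma 2.6(b), it lies in the zero set of a nonzero polynomial of degree at most $D$. Such a polynomial cannot vanish on the whole grid $\{0,\dots,2^m-1\}^\nu$. We may therefore choose a zero-one vector $\beta$ for which $c=c(\beta)$ is not a critical value of $\chi$.

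The function $\frac12\|y-c\|^2-\sum_j\log g_j(y)$ on $O$ tends to $+\infty$ at the boundary and at infinity. So it has a minimizer $y\in O$. There $\chi(y)=c$, and the Hessian $\chi'(y)$ is positive semidefinite. It is nonsingular by the choice of $c$, and hence positive definite.

With $s_j=g_j(y)^{-1/2}$ we obtain a zero of $f$. At this zero, the leading block of $f'$ belonging to $(\beta,s)$ is diagonal, with nonzero entries $2\beta_{il}-1$ and $2s_jg_j(y)$. Its Schur complement is $\chi'(y)$, by implicit differentiation. All leading principal minors of $f'$ are therefore nonzero, which proves (1).

(2) Take an instance of 3-SAT with $\nu$ variables and $k$ clauses. Represent true and false by $1$ and $-1$, and let $\ell_j(x)$ be the sum of the three signed variables in clause $j$. Define

$$f_i(x)=x_i^4-1\quad(1\le i\le\nu),\qquad f_{\nu+j}(x)=x_{\nu+j}^4-2-\ell_j(x)\quad(1\le j\le k).$$

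The Jacobian $f'$ is lower triangular with diagonal entries $4x_i^3$. By (3.3), $S_{ij}=0$ for $i<j$ and $S_{ii}=E_{ii}$. So $\Phi_f$ itself has bounded degree. A satisfying assignment has $2+\ell_j\ge1$ for all $j$. It extends to a zero of $f$ in $\Omega_f$ and gives a zero of $\Phi_f$.

Conversely, suppose that $\|\Phi_f(z)\|_\infty\le0.01$, and write $[\Phi_f(z)]_i=(t_i-1,\lambda_i,\mu_i)$. By (3.6) and (3.7), the point $x=x(z)$ satisfies

$$f_i(x)=\mu_i-\tfrac12(t_i^{-5}-1)x_i^3+(t_i^{-4}-1)x_i^2-t_i^{-2}\lambda_ix_i .$$

Since $|t_i-1|\le0.01$, it follows that

$$|f_i(x)|\le0.01+0.03|x_i|^3+0.05x_i^2+0.02|x_i|\le0.11\max\{1,x_i^4\}. \tag{5.5}$$

For $i\le\nu$ this forces $|x_i|\ge0.9$. If the signs of $x_1,\dots,x_\nu$ violated clause $j$, we would have $\ell_j(x)\le-2.7$. Then $f_{\nu+j}(x)\ge x_{\nu+j}^4+0.7$, contrary to (5.5). Thus, for an unsatisfiable instance, $\|\Phi_f\|_\infty>0.01$ everywhere.

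Now apply the steps (5.2) directly to $\Phi_f$. If a mapping has maximum norm at least $\rho$ everywhere, where $0<\rho\le1$, then after one step it has maximum norm at least $\rho/(1+|c|)$ everywhere. We obtain in polynomial time a unimodular mapping $\Psi$ of degree at most three and a rational $\rho>0$. The mapping has a zero in the satisfiable case, and $\|\Psi\|\ge\rho$ everywhere in the other case. Replacing $\Psi(z)$ by $\rho^{-1}\Psi(\rho z)$ completes the proof. □

Finally, we describe how solvability can depend on the right-hand side. Under (1.3) and either alternative of Theorem 5.1, every constant shift of $F$ and $G$ gives a solvable problem. For cubic data the only restrictions are the obvious ones.

**Theorem 5.4.** *A set $O\subset R^k$ is open and semialgebraic if and only if there is a unimodular polynomial mapping $\Psi:R^N\to R^N$ of degree at most three, with $N\ge k$, such that*

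$$O=\{y:\ \mathrm{GNCP}(\Psi-(y,0)+\mathbf 1,\ \Psi-(y,0),\ R_+^N)\text{ is solvable}\}.$$

*Proof.* The set on the right is $\{y:(y,0)\in\Psi(R^N)\}$. It is open by the inverse function theorem and semialgebraic by the Tarski-Seidenberg theorem.

Conversely, by Lemma 2.6(c) we may write $O=\bigcup_{j=1}^m\{y:g_{jl}(y)>0,\ l=1,\dots,\nu\}$. By interpolation, choose polynomials $g_l(y,\tau)$ with $g_l(y,j)=g_{jl}(y)$ for $j=1,\dots,m$. Put

$$f(y,\tau,s)=\Bigl(y,\ \prod_{j=1}^m(\tau-j),\ s_1^2g_1(y,\tau)-1,\ \dots,\ s_\nu^2g_\nu(y,\tau)-1\Bigr).$$

The equation $f=(y,0,0)$ is solvable exactly when $y\in O$. At each solution, $f'$ is lower triangular with nonzero diagonal. Lemma 5.2 supplies the required mapping. □

## 6. An Example

The smallest case already shows where the singularities go.

*Example 6.1.* Let $n=1$ and $f(x)=x^2-c$. The derivative vanishes at $x=0$, and for $c\ne0$ this is a stationary point of $\frac12f^2$ that is not a zero. With the polynomials (2.3) and $x=tw$, the lifting is

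$$\Phi_f(p,q,r)=\Bigl(t-1,\quad a-t^2\bigl(4x-\tfrac32x^2\bigr),\quad b+x^3-2x^2-c\Bigr).$$

Its Jacobian determinant is one on $R^3$ for every $c$. For $c>0$, formula (2.5) with $t=1$, $w=x$ and $\gamma=2x$ gives its two zeros,

$$(p,q,r)=\Bigl(\frac1{2x},\ -x,\ 14x^2-8x^3\Bigr),\qquad x=\pm\sqrt c .$$

For $c=1$ they are $(1/2,-1,6)$ and $(-1/2,1,22)$. As $c$ decreases to zero, the zeros of $f$ collide, while those of $\Phi_f$ escape to infinity. For $c\le0$ the lifting has no zero, and its merit function has no stationary point.

## 7. Conclusion

For $C^2$ data over a polyhedral cone, an explicit lifting removes all singular Newton matrices and all spurious stationary points, and it retains exactly the nondegenerate solutions. It does so by moving the difficulties to infinity, and we do not propose it as an efficient solver. Its consequence is that the positive definiteness condition for two nonlinear mappings, even in uniform form, leaves solvability $\exists\mathbb R$-complete from degree three on. A global convergence theory for the GNCP therefore needs a further hypothesis, such as the growth condition of Theorem 5.1.
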